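# Max-Pooling Autoencoders Trained on Normal Data Provably Perform a Chi-Square Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-based anomaly detection (RBAD) flags an input when an autoencoder trained on normal data reconstructs it badly. The training loss never refers to anomalies, so it is unclear what this score measures.

We identify the score for the two-layer convolutional autoencoder with max pooling studied by Chen & Liu (2026). Suppose that normal images have patch density $p$ and a test image has patch density $q$. As the number of patches grows, the reconstruction error per patch tends to
$$1-\frac1\alpha+\frac1\alpha\,\chi^2(p\,\|\,q),$$
where $\alpha$ depends only on the patch size. The densities are arbitrary positive Lipschitz densities, and the patches may overlap. The formula holds for every network, of any width, that nearly minimizes the error on normal data, and gradient descent from random initialization reaches such a network. In a high-dimensional model with repeated features, we prove that the trained error is Neyman's chi-square statistic of the feature counts. RBAD therefore detects anomalies made entirely of normal features, with the same asymptotic power as the classical chi-square test.

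## 1 Introduction

RBAD assumes that a network which reconstructs normal data well will reconstruct other data badly. This can fail. A wide network may learn the identity map (You et al., 2022), and even a narrow one may reconstruct points far from the training data (Bouman & Heskes, 2025; Yamaç et al., 2026). Anomalies in which every part is normal but the numbers of parts are wrong are a particular difficulty (Bergmann et al., 2022).

Chen & Liu (2026) study why RBAD can succeed, using a convolutional autoencoder with max pooling. Their patches do not overlap and contain orthogonal features, each at most once per image. They show that a random patch responds weakly to kernels aligned with the features, and they argue that anomalies built from known features are harder to detect. Their analysis leaves the value of the reconstruction error undetermined. We ask three questions.

- ($Q_1$) *What does the autoencoder learn from a general normal distribution?*
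- ($Q_2$) *Which statistic does its reconstruction error compute?*
- ($Q_3$) *Which anomalies does it detect, and how efficiently?*

**Setup.** We keep the architecture, loss and gradient update of Chen & Liu, with the plain ReLU in place of their smoothed one. We use no regularizer, input corruption or synthetic anomaly. There are two data models. The *density model* has many patches of a fixed size and no feature structure. The *feature model* has high-dimensional patches whose features may repeat.

**Theoretical Analysis.** Max pooling lets each kernel serve only one patch of an image. Training distributes the squared norms of the kernels according to how often each kind of patch occurs. If a test image has too many patches of one kind, they share too few kernels and are reconstructed too faintly. If it has too few, they are reconstructed too strongly. The gain is proportional to $p/q$ on average, and its squared error is a chi-square divergence.

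**Contribution Statement.**

1. In the density model, gradient descent asymptotically reaches the global minimum of the normal error. It needs polylogarithmically many images and a width that is optimal up to logarithmic factors (Theorem 1).
2. Every near-minimizer obeys the chi-square formula (Theorem 3). No amount of over-parameterization produces an identity shortcut.
3. In the feature model, the trained error is Neyman's statistic (Theorems 2 and 4).

Section 2 gives the setup, Section 3 the results, Section 4 examples, and Section 5 the answers to $Q_1$–$Q_3$. Related works, limitations and proofs are in Appendices A, B and D.

## 2 Problem Setup

**P-Patch Data.** An image is an array $z=(x_1,\dots,x_P)$ of patches in $\mathbb R^d$, with $d\ge2$. Let $\mathbb S$ be the unit sphere and $m=d-1$ its dimension. We write $B(u,r)$ for the closed cap of geodesic radius $r$ and $|E|$ for the surface measure of $E$. Densities refer to this measure.

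### 2.1 Data Distribution

**Definition 2.1 (Regular law).** A law of $z\in\mathbb S^P$ is *$\kappa$-regular with patch density $q$* if:

1. each $x_i$ has a density $q_i\le\kappa$, and $q=P^{-1}\sum_iq_i$ is $\kappa$-Lipschitz and at least $1/\kappa$;
2. there is a graph on $[P]$ of degree at most $\kappa$ such that any two disjoint families of patches with no edge between them are independent;
3. for adjacent $i,l$ and caps $B,B'$ of radius $r$, we have $\mathbf P[x_i\in B,\ x_l\in B']\le\kappa r^d$. ▲

Conditions 2 and 3 are vacuous for independent patches. Section 4 verifies the definition for overlapping windows.

**Assumption 2.1 (Density model).** The normal law is a mixture, over a random index $\omega$, of $\kappa$-regular laws with patch densities $p_\omega$. A test image follows any $\kappa$-regular law.

Let $p=1/\mathbf E[1/p_\omega]$ be the pointwise harmonic mean, so that $\int p\le1$. We call the normal data *homogeneous* if all $p_\omega$ coincide, in which case $p$ is their common density. Define
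$$\chi^2(p\,\|\,q)=\int_{\mathbb S}\frac{(p-q)^2}{q}.$$
In this model $d$ and $\kappa$ are fixed and $P$ is sufficiently large.

**Assumption 2.2 (Feature model).** The features $v_1,\dots,v_K\in\mathbb R^d$ are orthonormal. A normal image has labels $(k_1,\dots,k_P)$, drawn from any law under which every feature occurs. Its patches are $x_i=v_{k_i}+\xi_i$, with independent noise $\xi_i\sim\mathcal N(0,\varepsilon^2I)$. A test image has arbitrary labels in $\{0,\dots,K\}$. Label $0$ denotes a *non-semantic* patch, drawn independently and uniformly from $\mathbb S$.

Let $P_k$ be the number of patches with label $k$. The harmonic mean count is $M_k^*=1/\mathbf E_{nor}[1/P_k]$.

### 2.2 Network Structure

The weights are kernels $w=(w_1,\dots,w_C)$ in $\mathbb R^d$. A vector $u$ *selects* the index $i$ that maximizes $\langle u,x_i\rangle$, with ties going to the smallest index. The reconstruction of patch $i$ and the loss are
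$$\phi^{(i)}(z)=\sum_{j:\ w_j\text{ selects }i}\langle w_j,x_i\rangle_+\,w_j,\qquad \ell(z;w)=\sum_{i}\|x_i-\phi^{(i)}(z)\|^2.\tag{1}$$

### 2.3 Training Paradigm

We draw $N$ independent normal images and independent kernels $w_j^0\sim\mathcal N(0,\sigma_0^2I)$. Let $x_n(j)$ be the patch of image $n$ selected by $w_j^t$, and let $\Delta_n(j)$ be this patch minus its reconstruction. Gradient descent is
$$w_j^{t+1}=w_j^t+\frac{2\eta_t}{N}\sum_{n:\ \langle w_j^t,x_n(j)\rangle>0}\Big(\langle w_j^t,x_n(j)\rangle\Delta_n(j)+\langle\Delta_n(j),w_j^t\rangle x_n(j)\Big).\tag{2}$$
The step sizes are any numbers in $[0,1/10]$, and $\tau_t=\sum_{s<t}\eta_s$ is the training time. The loss jumps when a kernel changes its selection, so we cannot assume that (2) decreases it.

## 3 Theoretical Analysis

In the density model, Proposition 3.1 identifies the best normal error, Theorem 1 shows that training attains it, and Theorem 3 turns this into a formula for test images. Theorems 2 and 4 treat the two phases in the feature model. The letters $A$ and $c$ denote large and small positive constants, and $\tilde O$ hides logarithmic factors (Appendix C).

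### 3.1 Training Phase

**Definition 3.1 (Kernel measure and cells).** The *kernel measure* is $\mu=\sum_j\|w_j\|^2\delta_{u_j}$, where $u_j=w_j/\|w_j\|$ and zero kernels are omitted. The *cell* $V_i$ of an image is the set of $u\in\mathbb S$ that select $i$. ▲

For unit patches, the cells form a Voronoi tessellation. When they are small, (1) gives $\phi^{(i)}(z)\approx\mu(V_i)x_i$. Their fluctuations enter through
$$\alpha=\int_{\mathbb R^m}\int_{\mathbb R^m}\exp\big(-|B(y,\|y\|)\cup B(y',\|y'\|)|\big)\,dy\,dy',\tag{3}$$
where the balls and volumes are Euclidean. This is the second moment of the volume of the typical Poisson–Voronoi cell at unit intensity. It equals $3/2$ for $m=1$ and satisfies $1\le\alpha\le1+6(3/4)^{m/2}$ (Devroye et al., 2017). Put
$$h=P^{-1/m},\qquad \mu^*(du)=\frac P\alpha\,p(u)\,du,\qquad S(z)=\frac1P\sum_i\big(\mu(V_i)-\mu^*(V_i)\big)^2,$$
$$\mathcal R(w)=\frac1P\,\mathbf E_{nor}\,\ell(z;w),\qquad \mathcal R^*=1-\frac1\alpha\int p.$$
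For $\epsilon\in[0,1]$, call $w$ *$\epsilon$-optimal* if $\mathcal R(w)\le\mathcal R^*+\epsilon$. Let $\|\nu\|_{BL}$ be the supremum of $\int f\,d\nu$ over functions with $|f|\le1$ that are $1$-Lipschitz for the Euclidean distance.

**Proposition 3.1.** *Under Assumption 2.1, consider weights of any width for which $\mathcal R(w)$ or $\mathbf E_{nor}S$ is $O(1)$. Then*
$$\mathcal R(w)=\mathcal R^*+\mathbf E_{nor}S+\tilde O(h).\tag{4}$$
*In particular, every network has $\mathcal R(w)\ge\mathcal R^*-\tilde O(h)$. Every $\epsilon$-optimal network satisfies $\|\alpha\mu/P-p\|_{BL}\le A(\epsilon+1/P)^c$.*

**Theorem 1.** *Under Assumption 2.1, fix $\rho_0\in(0,1/(\alpha\kappa)]$, let $\sigma_0^2=\rho_0P|\mathbb S|/(Cd)$, and let $N\le P^\kappa$. Set*
$$\zeta=(\log P)^A\big(h+N^{-1/2}+(P/C)^{1/2}\big).$$
*With probability at least $1-1/P$, every $t$ with $e^{A\tau_t}\zeta\le1$ satisfies*
$$\mathcal R(w^t)\le\mathcal R^*+e^{A\tau_t}\zeta+Ae^{-c\tau_t}.$$

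**Remark 3.1 (*Parameter Analysis*).** We have $\zeta\to0$ once $N$ and $C/P$ exceed a fixed power of $\log P$. The excess error then vanishes whenever $1\ll\tau_t\le(2A)^{-1}\log(1/\zeta)$, and it is $O(\zeta^c)$ at the end of this range. A width of order $P$ is necessary, because at least $P-C$ patches receive the output zero. ▲

In the feature model, let $J_k$ be the set of kernels whose largest initial feature coordinate is $\langle w_j^0,v_k\rangle$ and is positive. For $j\in J_k$ put $a_j^t=\langle w_j^t,v_k\rangle$, and let $M_k^t=\sum_{j\in J_k}(a_j^t)^2$.

**Theorem 2.** *Under Assumption 2.2, let $C$ be sufficiently large and*
$$P\le C^{1/100},\quad d\ge C^6,\quad d^2\le N\le d^{10},\quad 0<\varepsilon\le d^{-2},\quad \sigma_0=C^{-1/4}d^{-1/2}.$$
*With probability at least $1-C^{-1/2}$, the following hold whenever $\tau_t\le C^{1/100}$.*

1. *Each kernel in $J_k$ selects a copy of $v_k$ in every training image.*
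2. *Distinct kernels satisfy $|\cos(w_j^t,w_{j'}^t)|=\tilde O(PC^{-1/4})$.*
3. *If $\tau_t\ge3\log d$, then $|M_k^t/M_k^*-1|\le2C^{-1/5}$ for all $k$.*

**Remark 3.2 (*Absorption without Alignment*).** Part 1 parallels the cone sets of Chen & Liu. Part 2 shows that the absorbed kernels keep their random components, which spread them evenly over the copies of a feature. Kernels exactly parallel to $v_k$ would all select the same copy. ▲

### 3.2 Reconstruction Phase

The main theorem makes no assumption on how the weights were obtained.

**Theorem 3 (Chi-square law).** *Under Assumption 2.1, let $w$ be any $\epsilon$-optimal network of any width. If $z$ follows a $\kappa$-regular law with patch density $q$, then*
$$\mathbf E\left|\frac{\ell(z;w)}P-\Big(1-\frac1\alpha+\frac1\alpha\chi^2(p\,\|\,q)\Big)\right|\le A(\epsilon+1/P)^c.\tag{5}$$

**Corollary 3.1 (Detection from one image).** *Let the normal data be homogeneous, let $w$ be $\epsilon$-optimal, and let $\gamma>0$. Flag $z$ when $\ell(z;w)/P>1-1/\alpha+\gamma/(2\alpha)$. The false alarm probability is at most $A(\epsilon+1/P)^c/\gamma$. So is the miss probability under every $\kappa$-regular law with $\chi^2(p\,\|\,q)\ge\gamma$.*

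A weaker bound holds for all unit-patch inputs, including adversarial ones.

**Corollary 3.2 (Arbitrary inputs).** *If $w$ is $\epsilon$-optimal, then every $z\in\mathbb S^P$ satisfies*
$$\Big\|\frac1P\sum_i\delta_{x_i}-p\Big\|_{BL}\le5\big(\ell(z;w)/P\big)^{1/4}+A(\epsilon+1/P)^c.$$

**Remark 3.3 (*Validation without Anomalies*).** For homogeneous data, $\mathcal R^*=1-1/\alpha$ is known in advance. Held-out normal images therefore suffice to estimate $\epsilon$, for any training method. The threshold in Corollary 3.1 does not depend on $p$ either. ▲

**Theorem 4 (Neyman's statistic).** *In the setting of Theorem 2, with probability at least $1-C^{-1/2}$, every $t$ with $3\log d\le\tau_t\le C^{1/100}$ and every choice of test labels satisfy*
$$\mathbf E\,\Bigg|\ell(z;w^t)-P_0-\sum_{k\ge1:\ P_k>0}\frac{(P_k-M_k^*)^2}{P_k}\Bigg|\le C^{-1/12}.\tag{6}$$
*The expectation is over the test patches given their labels.*

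**Corollary 3.3 (Semantic anomalies).** *Consider the network of Theorem 4, with $C\to\infty$.*

1. *If the normal counts are deterministic, the threshold $1/(2P)$ separates normal images from images with any other counts, with error probabilities tending to zero.*
2. *Fix $K\ge2$ and a positive probability vector $\pi$. Let the normal labels be i.i.d. from $\pi$, conditioned on every feature occurring, and let $P\to\infty$. If the test labels are i.i.d. from $\pi+\delta/\sqrt P$ for a fixed $\delta$ with zero sum, then $\ell(z;w^t)$ converges in law to a chi-square variable with $K-1$ degrees of freedom and noncentrality $\sum_k\delta_k^2/\pi_k$.*

**Remark 3.4 (*Efficiency*).** Part 2 gives RBAD the same limiting power as Pearson's test with $\pi$ known. Among tests of a given asymptotic level, Pearson's test maximizes the limiting minimum power over $\{\sum_k\delta_k^2/\pi_k\ge b\}$ for each $b>0$ (Lehmann & Romano, 2005, Section 14.3). A semantic anomaly can have a smaller error than a non-semantic one, as Chen & Liu observe, but here this costs no statistical efficiency. ▲

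## 4 Examples and Discussions

**Overlapping patches.** Take a Gaussian pixel field with bounded mean, bounded range of dependence, and covariance spectrum in a fixed compact subset of $(0,\infty)$. Let the patches be all its normalized square windows of a fixed side length, at least two. The direction of any bounded-size subvector of the field has a Lipschitz density bounded above and below. This gives condition 1 of Definition 2.1, and condition 2 follows from the bounded range.

Two distinct windows together cover $D\ge d+2$ pixels. If both patches lie in given caps of radius $r$, the direction of this $D$-vector lies within $2r$ of a fixed subspace of dimension at most two. The subspace is spanned by the first center and by the restriction of the second center to the remaining pixels. This event has probability $O(r^{D-2})=O(r^d)$, which gives condition 3.

**An explicit gap.** Let $d=2$, let $p$ be uniform, and let $q_\pm(\theta)=(1\pm\frac35\cos\theta)/(2\pi)$. Then $\chi^2(p\,\|\,q_\pm)=1/4$. The limiting error per patch is $1/3$ on normal images and $1/2$ on both anomalies.

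**The role of pooling.** An autoencoder of any depth that treats patches separately has a score $\sum_ig(x_i)$, whose mean is linear in $q$. Since $p=(q_++q_-)/2$, at least one of these two anomalies scores no higher on average than normal data. The competition between patches under max pooling removes this obstruction.

## 5 Conclusion

($A_1$) *The autoencoder learns the normal patch distribution, or its harmonic mean across images, and stores it in the kernel masses.*

($A_2$) *Its reconstruction error is, up to an affine map, a chi-square discrepancy between that distribution and the patches of the test image.*

($A_3$) *For homogeneous normal data it detects every fixed regular change of patch density. For feature counts it has the asymptotic power of the classical chi-square test.*

## A Related Works

### A.1 Autoencoders and RBAD

The closest work is Chen & Liu (2026), which supplies the network, the update (2) and the two anomaly types. The architecture is a tied form of the spatial winner-take-all autoencoder of Makhzani & Frey (2015). Bouman & Heskes (2025) and Yamaç et al. (2026) describe how reconstruction error fails. Kim & Kim (2026) prove that early training fits clustered inliers before outliers. Alain & Bengio (2014) relate the residual of a *regularized* autoencoder to the gradient of the log-density. Nguyen (2021) analyzes wide tied autoencoders without pooling. Cohen et al. (2023) detect logical anomalies by explicitly comparing sets of patches. We know of no earlier result identifying the error of a trained, unregularized autoencoder with a divergence between normal and test distributions.

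### A.2 Spacings and Voronoi statistics

For a *given* density, sums of functions of Voronoi cell masses are known to estimate divergences. This idea begins with the spacings of Greenwood (1946). It was developed for Voronoi cells by Jiménez & Yukich (2002) and for nearest-neighbor cells by Baryshnikov et al. (2009). Equation (D.1) below is a version of that law for dependent points. Such statistics have also been used to fit models (Ranneby et al., 2005), and Lin et al. (2023) estimate density ratios by matching counts. The statistic in (6) is due to Neyman (1949). Representing a two-homogeneous network by a measure on the sphere is standard (Chizat & Bach, 2018).

The new parts are the link to autoencoders, the transfer estimate for arbitrary kernel measures (Lemma D.5), and the two analyses of gradient descent.

## B Limitations

The density model requires normalized patches and positive densities. Its constants deteriorate rapidly with $d$, and the exponent $c$ is small. Theorem 1 covers a logarithmic range of training times, during which the kernels change in norm but hardly in direction. We do not prove convergence as $t\to\infty$. For heterogeneous normal data, (5) separates only those anomalies whose divergence exceeds that of the normal components.

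The feature model uses small noise and large polynomial sizes, which we have not optimized. Both models use global pooling, so the score cannot detect a permutation of the patches. We report no experiments.

## C Terms and Notations

- In the density model, constants depend only on $d$, $\kappa$ and, in Theorem 1, $\rho_0$. The symbol $\tilde O$ hides powers of $\log P$. *Negligible* means $O(P^{-b})$ for every $b$. We set $L=\lceil\log^2P\rceil$.
- In the feature model, constants are absolute and $\tilde O$ hides powers of $\log C$.
- Constants may change from line to line.
- $V(u)$ is the cell containing $u$, and $x(u)$ is its patch.
- $\nu=\mu-\mu^*$ and $Q(\mu)=\sum_i(1-\mu(V_i))^2$.

The function $p$ takes values in $[1/\kappa,\kappa]$ and is $\kappa^5$-Lipschitz.

## D Complete Proofs

### D.1 Local geometry

For an integer $R\ge1$, an image is *$R$-covered at $u$* if every point of $B(u,4Rh)$ is within $Rh$ of a patch. Let $R(u)$ be the least such $R$. The image is *covered* if every point of $\mathbb S$ is within $Lh$ of a patch.

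**Lemma D.1.** *Being $R$-covered at $u$ depends only on the patches in $B(u,5Rh)$. On this event, every cell meeting $B(u,Rh)$ lies in $B(u,3Rh)$ and is determined by those patches. Under a regular law, $\mathbf P[R(u)>R]\le Ae^{-R^m/A}$, and the image is covered except with negligible probability.*

*Proof.* The first claim is immediate. A cell meeting $B(u,Rh)$ has its patch in $B(u,2Rh)$. Its points in $B(u,4Rh)$ are within $Rh$ of that patch, so they lie in $B(u,3Rh)$. Cells are connected, which gives the second claim.

Color the dependency graph with at most $\kappa+1$ colors. Patches of one color are independent. For a cap of radius $Rh/2\le\pi$, some color has expected count at least $R^m/A$ in it. The cap is therefore empty with probability at most $e^{-R^m/A}$. Now cover $B(u,4Rh)$ by $A$ such caps. For the last claim, take $R=L$ and cover $\mathbb S$ by $AP$ caps. □

The same bounds hold for a Poisson process of intensity at least $P/\kappa$.

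**Lemma D.2.** *Consider a regular law with patch density $q$, and let $U$ be a union of at most two caps of radius $5Lh$. The set of patches in $U$ is within total variation $\tilde O(h)$ of a Poisson process of intensity $Pq$. For a single cap with center $u$, the intensity may be replaced by the constant $Pq(u)$.*

*Proof.* Apply Lemma E.1 to the indicators $\mathbf 1[x_i\in E]$, with $E$ ranging over a finite partition of $U$. Two indicators are neighbors if their patch indices are equal or adjacent. Then
$$b_1\le AP|U|^2=\tilde O(1/P),\qquad b_2\le AP(5Lh)^{m+1}=\tilde O(h).$$
These bounds do not depend on the partition, so refining it gives the first claim. Freezing the intensity costs at most $P\int_U|q-q(u)|=\tilde O(h)$. □

A Poisson process almost surely puts no prescribed point on a cell boundary. Tie-breaking therefore plays no role when we apply Lemma D.2. Define
$$Y(u)=\Big(P|V(u)|,\ \ \frac{x(u)-u}h,\ \ P|V(u)|\,\frac{x(u)-u}h,\ \ \frac Ph\int_{V(u)}(u'-u)\,du'\Big).$$

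**Lemma D.3.** *Under a regular law with patch density $q$, uniformly in $u$,*
$$\mathbf EY(u)=\big(\alpha/q(u),0,0,0\big)+\tilde O(h),\qquad \mathbf E\mu^*(V(u))=p(u)/q(u)+\tilde O(h).$$
*Moreover,*
$$\mathbf E\Big(\frac{Q(\mu^*)}P-1+\frac1\alpha-\frac1\alpha\chi^2(p\,\|\,q)\Big)^2=\tilde O(h).\tag{D.1}$$

*Proof.* The vector $Y(u)$ is always polynomially bounded. When $R(u)\le L$, it is $\tilde O(1)$ and depends only on the patches in $B(u,5Lh)$. At a cost of $\tilde O(h)$, we may thus compute its mean for a Poisson process on $\mathbb S$ of constant intensity $\lambda=Pq(u)$.

In the last three entries, the components orthogonal to $u$ have mean zero by symmetry. The components along $u$ have mean $\tilde O(h)$, because $\langle u'-u,u\rangle=-\|u'-u\|^2/2$. For the first entry, the Mecke formula gives
$$\mathbf E|V(u)|=\lambda\iint\exp\big(-\lambda\,|B(u,\operatorname{dist}(u,x))\cup B(u',\operatorname{dist}(u',x))|\big)\,dx\,du'.$$
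The integrand is negligible unless both radii are at most $Lh$. In that range, normal coordinates at $u$ distort distances and volumes by factors $1+\tilde O(h^2)$, so the exponent changes by $\tilde O(h^2)$. The corresponding Euclidean expression equals $\alpha/\lambda$ by (3). This proves the first formula.

On covered images, $\mu^*(V(u))=\alpha^{-1}p(u)P|V(u)|+\tilde O(h)$, which gives the second formula. Finally,
$$\frac{Q(\mu^*)}P=1-\frac2\alpha\int p+\frac1\alpha\int\mu^*(V(u))\,p(u)\,du.\tag{D.2}$$
Since $\chi^2(p\,\|\,q)=1-2\int p+\int p^2/q$, this has the required mean up to $\tilde O(h)$. If $\operatorname{dist}(u,u')>10Lh$, Lemma D.2 for two disjoint caps gives $\operatorname{Cov}(P|V(u)|,P|V(u')|)=\tilde O(h)$. The remaining pairs have measure $\tilde O(1/P)$ and bounded covariance. Hence (D.2) has variance $\tilde O(h)$. □

**Lemma D.4.** *Under any mixture of regular laws, suppose that $\mathbf E\ell$ or $\mathbf EQ(\mu)$ is $O(P)$. Then both are, $\mu(\mathbb S)=O(P)$, and $\mathbf E|\ell-Q(\mu)|=\tilde O(h)P$.*

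*Proof.* Write $Q=Q(\mu)$. We have $\phi^{(i)}=\int_{V_i}\langle u,x_i\rangle_+u\,\mu(du)$. The integrand is always within distance $1$ of $x_i$, and within $Lh$ on covered images. Thus $|\sqrt\ell-\sqrt Q|\le\mu(\mathbb S)$ always, and on covered images
$$|\sqrt\ell-\sqrt Q|\le Lh\Big(\sum_i\mu(V_i)^2\Big)^{1/2}\le Lh(\sqrt P+\sqrt Q).$$
Every image satisfies $\mu(\mathbb S)\le P+\sqrt{PQ}$, so $\mu(\mathbb S)^2\le2P(P+\mathbf EQ)$. It follows that $\mathbf E(\sqrt\ell-\sqrt Q)^2\le\tilde O(h^2)(P+\mathbf EQ)$. The triangle and Cauchy–Schwarz inequalities give the claims. □

### D.2 Proof of Proposition 3.1

Average Lemma D.3 over $\omega$. The definition of $p$ gives $\mathbf E_{nor}\mu^*(V(u))=1+\tilde O(h)$ for every $u$. Then (D.2) gives $\mathbf E_{nor}Q(\mu^*)/P=\mathcal R^*+\tilde O(h)$. Since
$$\big|\sqrt{Q(\mu)}-\sqrt{Q(\mu^*)}\big|\le\sqrt{PS},\tag{D.3}$$
Lemma D.4 applies under either hypothesis. Expanding the square,
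$$Q(\mu)=Q(\mu^*)-2\int\big(1-\mu^*(V(u))\big)\,\nu(du)+PS.$$
The middle term has mean $\tilde O(h)|\nu|(\mathbb S)=\tilde O(h)P$. This proves (4). The lower bound follows, being trivial when $\mathcal R(w)\ge1$.

If $w$ is $\epsilon$-optimal, (4) shows that some covered image has $S\le2\epsilon+\tilde O(h)$. For this image and any $f$ as in the definition of $\|\cdot\|_{BL}$,
$$\Big|\int f\,d\nu\Big|\le\sum_i|\nu(V_i)|+Lh\,|\nu|(\mathbb S)\le P\sqrt S+\tilde O(h)P.\qquad\square$$

### D.3 Proof of Theorem 1

We may assume $\zeta\le1$, so $C\ge P$. Below, $\zeta_0\le\zeta_1$ are fixed polylogarithmic multiples of $h+N^{-1/2}+(P/C)^{1/2}$. Let $\mu_t$ be the kernel measure at step $t$.

**Step 1: the reference trajectory.** Define
$$y_0(u)=\sqrt{\alpha\rho_0/p(u)},\qquad y_{t+1}=y_t\big(1+4\eta_t(1-y_t^2)\big),\qquad \rho_t=p\,y_t^2/\alpha.$$
Lemma E.3 with $b=1$ gives $c\le y_0\le y_t\le1$ and $1-y_t\le e^{-c\tau_t}$. It also shows that $\log y_t$ is a $1$-Lipschitz function of $\log y_0$. Hence $y_t$ and $\rho_t$ are bounded and Lipschitz in $u$, uniformly in $t$.

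**Step 2: concentration of the initialization.** For a cell $V$ with patch $x$, let $D(V)=1+\operatorname{diam}(V)/h$. Let $\partial_\delta V$ be the set of points within $\delta h$ of its boundary. Let $f$ stand for either of the functions $1$ and $u'\mapsto(u'-x)/h$. Call an image *typical* if it is covered and all its cells satisfy
$$\Big\|\int_Vf\,d\mu_0-P\rho_0\int_Vf\,du'\Big\|\le\zeta_0,\qquad \mu_0(\partial_\delta V)\le A\delta D(V)^{m-1}+\zeta_0\quad(0\le\delta\le1).\tag{D.4}$$

Fix a covered image. Central projection maps each cell to a convex set with bounded distortion. Surface area is monotone for nested convex sets, so $|\partial_\delta V|\le A\delta D(V)^{m-1}/P$. Also $\mathbf E\mu_0=P\rho_0\,du$.

Each random quantity in (D.4) is a sum of $C$ independent terms. A term is nonzero with probability $\tilde O(1/P)$, and is then $\tilde O(P/C)$ times an independent $\chi^2_d$ variable. Bernstein's inequality bounds its deviation by $\tilde O(\sqrt{P/C})$, except with negligible probability. By monotonicity it suffices to treat dyadic $\delta\ge1/P$. A union bound, Fubini's theorem and Markov's inequality now show that, outside a negligible event:

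- all training images are typical;
- given the initialization, a fresh normal image is typical with probability at least $1-P^{-3}$.

**Step 3: concentration of the sample.** A bar denotes the average over training images. Outside a negligible event,
$$\sup_u\big\|\overline{Y(u)}-(\alpha/p(u),0,0,0)\big\|\le\zeta_0,\qquad \sup_u\overline{D(V(u))^{m+2}}\le A.\tag{D.5}$$
Indeed, the expectations satisfy these bounds by Lemmas D.1 and D.3, since $D(V(u))\le7R(u)$. Multiply the statistics by the indicator that the image is covered, which makes them $\tilde O(1)$.

On any sample, the at most $NP^2$ hyperplanes $\langle u,x_{n,i}-x_{n,l}\rangle=0$ cut $\mathbb S$ into polynomially many faces. On each face the statistics are affine in $u$, with polynomially bounded coefficients. Their values on the sample thus have a $1/P$-net of polynomial size. Symmetrization and Massart's finite class lemma bound the expected uniform deviation by $\tilde O(N^{-1/2}+1/P)$. McDiarmid's inequality then gives (D.5).

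**Step 4: tracking the kernels.** Set
$$\delta_t=\max_j\max\left\{\frac{\operatorname{dist}(u_j^t,u_j^0)}h,\ \left|\log\frac{\|w_j^t\|^2\rho_0}{\|w_j^0\|^2\rho_t(u_j^0)}\right|\right\},$$
so $\delta_0=0$. Suppose $\delta_t+\zeta_1\le c$. For a cell $V$ of a typical image and any $u\in V$, we claim
$$\Big\|\int_Vf\,d\mu_t-P\rho_t(u)\int_Vf\,du'\Big\|\le A\delta_tD(V)^{m+1}+\zeta_1.\tag{D.6}$$
A kernel that entered or left $V$ started in $\partial_{\delta_t}V$, and its mass has changed by a bounded factor. Such kernels contribute at most $AD(V)\mu_0(\partial_{\delta_t}V)$. For each other kernel in $V$, the value of $f$ has changed by at most $\delta_t$, and the mass has been multiplied by
$$\frac{\rho_t(u)}{\rho_0}\big(1+O(\delta_t+hD(V))\big).$$
Since $\|f\|\le D(V)$ on $V$ and $\mu_0(V)\le AD(V)^m$, (D.4) gives (D.6).

Now fix $j$ and write $u=u_j^t$. In a training image put $V=V(u)$, $x=x(u)$ and $a=\mu_t(V)=\tilde O(1)$. Inner products between points of $V$ are $1-\tilde O(h^2)$. Therefore
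$$\Delta=x-\int_Vu'\,d\mu_t+\tilde O(h^2),\qquad \langle\Delta,u\rangle=1-a+\tilde O(h^2).$$
The summand in (2), divided by $\|w_j^t\|$, is thus
$$2(1-a)u+(2-a)(x-u)-\int_V(u'-u)\,d\mu_t+\tilde O(h^2).$$
By (D.5) and (D.6), $\bar a=y_t(u)^2+O(\delta_t+\zeta_1)$. By the same two estimates, the second and third terms have average $O(h(\delta_t+\zeta_1))$. Consequently
$$w_j^{t+1}=\|w_j^t\|\Big[\big(1+4\eta_t(1-y_t(u_j^0)^2)+\eta_t\theta\big)u+\eta_th\,\theta'\Big],\qquad |\theta|,\|\theta'\|\le A(\delta_t+\zeta_1).$$
The leading radial factor equals $\sqrt{\rho_{t+1}/\rho_t}$ at $u_j^0$. Hence $\delta_{t+1}\le\delta_t+A\eta_t(\delta_t+\zeta_1)$. Induction gives $\delta_t+\zeta_1\le e^{A\tau_t}\zeta_1$. If the constant in the theorem is large enough, this stays below $c$ throughout the stated range.

**Step 5: the population error.** For a typical image, (D.6) and Step 1 give
$$|\mu_t(V)-\mu^*(V)|\le\tilde O(e^{A\tau_t}\zeta_1)+2e^{-c\tau_t}\mu^*(V).$$
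For every image $S=O(P)$, because $\mu_t(\mathbb S)=O(P)$. Also $\mathbf E\sum_i\mu^*(V_i)^2=O(P)$ by Lemma D.3. Therefore
$$\mathbf E_{nor}S\le\tilde O(e^{2A\tau_t}\zeta_1^2)+Ae^{-c\tau_t}+O(P^{-2}).$$
Equation (4) completes the proof, after enlarging $A$. □

### D.4 Proof of Theorem 2

In this proof put $\beta=\sigma_0\sqrt d=C^{-1/4}$, $\zeta=C^{-1/5}$, $T=C^{1/100}$, and $\gamma=\sigma_0C^{-2}\ge d^{-7/8}$. Let $W$ have rows $w_j$. For $j\in J_k$ write $w_j=a_jv_k+g_j$, and let $G_k$ have these $g_j$ as its rows. Put $y_{k,t}=\sqrt{M_k^t/M_k^*}$.

The *best copy* of $v_k$ for a vector $w$ is the patch with label $k$ that maximizes $\langle w,x_i\rangle$. Let $\Gamma_k(w,w')$ be the probability that $w$ and $w'$ have the same best copy in a normal image. Let $\hat\Gamma_k$ be the corresponding training frequency. For nonzero $w,w'$, Lemma E.2 gives
$$|\Gamma_k(w,w')-1/M_k^*|\le|\cos(w,w')|.\tag{D.7}$$

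**Step 1: the initial event.** With probability at least $1-C^{-1/2}$, all of the following hold.

- For each $j$, the numbers $0,\langle w_j^0,v_1\rangle,\dots,\langle w_j^0,v_K\rangle$ are pairwise at least $\gamma$ apart, and at most $\sigma_0\log C$ in absolute value.
- $M_k^0\ge C\sigma_0^2/(10P)$ for every $k$.
- $\|W^0(W^0)^\top-\beta^2I\|_{op}=O(d^{-1/2})$.
- All training noise vectors have norm at most $2d^{-3/2}$.
- $\sup_{k,w,w'}|\hat\Gamma_k-\Gamma_k|\le1/C$.

The first item fails with probability $O(K^2/C)$. The second follows from a Chernoff bound, since a kernel lies in $J_k$ with $a_j^0\ge\sigma_0$ with probability at least $0.15/K$. The third and fourth are standard Gaussian norm bounds. The last follows from the Vapnik–Chervonenkis inequality, because on $2N$ images the best copies are determined by $(NP)^{O(d)}$ sign patterns.

The first item gives $M_k^0\le d^{-1/2}$. Hence also $\|G_k^0(G_k^0)^\top-\beta^2I\|_{op}=O(d^{-1/2})$. Kernels outside $\bigcup_kJ_k$ are inactive on all training patches and never move.

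**Step 2: the induction hypothesis.** Fix $t$ with $\tau_t\le T$. Assume that for all $s<t$, all $k$ and all $j\in J_k$,
$$a_j^{s+1}=a_j^s\big(1+4\eta_s(1-y_{k,s}^2+\theta_j^s)\big),\qquad|\theta_j^s|\le\zeta,\tag{D.8}$$
$$G_k^{s+1}=(I-2\eta_sH_k^s)G_k^s+\eta_sE_k^s.\tag{D.9}$$
Here $0\preceq H_k^s\preceq2I$, $\|H_k^se_j\|\le\sqrt{2P}\,a_j^s$, and the rows of $E_k^s$ have norm at most $1/d$. We derive three consequences, dropping the index $k$.

*Growth.* The ratio $y_{s+1}/y_s$ lies in the same interval as the factors in (D.8). Apply Lemma E.3 with $b^2=1\pm\zeta$. It shows that $y_s^2\le1+\zeta$, that $y_{s+1}\ge(1+\eta_s)y_s$ while $y_s^2\le1/2$, and that $y_s^2\ge1/2$ afterwards. Since $\zeta T=o(1)$, each ratio $a_j^s/a_j^0$ is within a factor $2$ of $y_s/y_0$. Thus, for $s\le t$,
$$\gamma/2\le a_j^s=O(a_j^t),\qquad a_j^t=\tilde O(PC^{-1/2}),\qquad \sqrt{M^t}\le\tilde O(C^{5/2})\,a_j^t.\tag{D.10}$$
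In particular, $1/d=o(\zeta a_j^s)$.

*The random components.* Let $\Pi$ be the ordered product of the contractions $I-2\eta_sH^s$ for $s<t$. Then $\|G^t-\Pi G^0\|_{op}\le T\sqrt C/d\le d^{-1/2}$. It follows that
$$\|G^t\|_{op}\le2\beta,\qquad \|G^t(G^t)^\top-\beta^2\Pi\Pi^\top\|_{op}=O(d^{-1/2}),$$
and likewise at earlier times. By telescoping, both $\|\Pi e_j-e_j\|$ and $\|\Pi^\top e_j-e_j\|$ are at most $2\sum_s\eta_s\|H^se_j\|=O(T\sqrt P\,a_j^t)$. So any vector $b$ with $b_j=a_j^t$ and $\|b\|^2\le M^t$ satisfies
$$|\langle(G^t)^\top b,g_j^t\rangle|\le O(\beta^2PT)\,a_j^t+O(d^{-1/2})\sqrt{M^t}=o(\zeta a_j^t),\tag{D.11}$$
where we used (D.10) and $d\ge C^6$.

Equation (D.9) also gives $\|g_j^{s+1}-g_j^s\|\le\zeta\eta_sa_j^s$. Hence
$$\|g_j^t-g_j^0\|=O(\zeta Ta_j^t),\qquad \|w_j^t-w_j^0\|=\tilde O(PC^{-1/2}).\tag{D.12}$$
The initial kernels have norm $(1+o(1))\beta$ and pairwise cosines $O(\sqrt{C/d})$. This proves part 2 at time $t$. We also obtain $\|w_j^t\|\le1$ and $\|W^t\|_{op}\le3\sqrt P$.

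*The margin.* We claim that $a_j^t$ exceeds zero and every other feature coordinate of $w_j^t$ by at least $\gamma$. This holds initially. While $y_s^2\le1/2$, the coordinate $a_j$ gains at least $\eta_sa_j^s$ per step, and the others gain at most $\zeta\eta_sa_j^s$. Once $y_t^2\ge1/2$, we have $a_j^t\ge4a_j^0$, and the other coordinates are at most $a_j^0+O(\zeta Ta_j^t)\le a_j^t/2$. This proves the claim. The noise is much smaller than $\gamma$, so part 1 holds at time $t$.

**Step 3: closing the induction.** Consider a training patch with label $k$. Define $b\in\mathbb R^{J_k}$ by $b_j=a_j$ if kernel $j$ selects this patch, and $b_j=0$ otherwise. The residual of the patch is
$$\Delta=(1-\|b\|^2)v_k-G_k^\top b+O(Pd^{-3/2}).$$
For a kernel $j$ that selects it, the summand in (2) is
$$\big(2a_j(1-\|b\|^2)-\langle G_k^\top b,g_j\rangle\big)v_k-a_jG_k^\top b+O(Pd^{-3/2}).\tag{D.13}$$
Average over the $N$ patches selected by $j$. By (D.7), (D.10) and part 2,
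$$\overline{\|b\|^2}=\sum_{j'\in J_k}a_{j'}^2\,\hat\Gamma_k(w_j,w_{j'})=y_{k,t}^2+\tilde O(P^2C^{-1/4})=y_{k,t}^2+o(\zeta).$$
Together with (D.11), the $v_k$ component of (D.13) gives (D.8) for $s=t$.

The orthogonal component gives (D.9) with $H=N^{-1}\sum bb^\top$, summed over all training patches with label $k$. This matrix is positive semidefinite, and $\|He_j\|\le a_j\sqrt{M_k}\le\sqrt{2P}\,a_j$. Its entries are nonnegative and $(Ha)_j=a_j\overline{\|b\|^2}\le2a_j$. Schur's test gives $\|H\|_{op}\le2$, which closes the induction.

**Step 4: convergence.** We have $y_0^2\ge1/d$, so $y_t^2$ reaches $1/2$ by time $\log d+1$. From then on, Lemma E.3 shrinks $(\sqrt{1-\zeta}-y_t)_+$ by a factor of at most $1-4\eta_t$ per step. Together with $y_t^2\le1+\zeta$, this proves part 3. □

### D.5 Proof of Theorem 3 and its corollaries

Proposition 3.1 controls $S$ only on normal images. The kernel measure may have heavy atoms, and the laws of whole normal and anomalous images may be nearly singular. We therefore change measure one small cap at a time.

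**Lemma D.5 (Transfer).** *Let $\mu$ be any finite nonnegative measure. If $\mathbf E'S\le\delta\le2$ under one $\kappa$-regular law, then $\mathbf E''S\le A(\delta+1/P)^c$ under every other.*

*Proof.* Define
$$F_u=\sum_{i:\ x_i\in B(u,h)}\nu(V_i)^2,\qquad Z_u(R)=\big[(\mu+\mu^*)(B(u,3Rh))\big]^2.$$
A cap of radius $h$ has area of order $1/P$, so $\int F_u\,du$ is within constant factors of $S$. Lemma D.1 gives $F_u\le Z_u(R(u))$.

*Local masses.* By Lemma D.2, with probability at least $c$ the cap $B(u,3h)$ contains exactly one patch and this patch lies in $B(u,h)$. Its cell then contains $B(u,h)$. Thus
$$\mu(B(u,h))^2\le A\,\mathbf E'\sum_{x_i\in B(u,h)}\mu(V_i)^2.$$
Integrating, and using $\mathbf E'S\le2$ and Lemma D.3,
$$\int\mu(B(u,h))^2\,du\le\frac AP\,\mathbf E'\sum_i\mu(V_i)^2\le A.$$
Next, $\mu(B(u,3Rh))\le AP\int_{B(u,4Rh)}\mu(B(u',h))\,du'$, and $\mu^*(B(u,3Rh))\le AR^m$. The Cauchy–Schwarz inequality and Fubini's theorem yield
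$$\int Z_u(R)\,du\le AR^{2m}.\tag{D.14}$$

*Large cells.* Fix an integer $1\le R\le L$. Lemma D.1 and (D.14) give
$$\int\mathbf E''\big[F_u\mathbf 1_{R(u)>R}\big]\,du\le\sum_{R'>R}A(R')^{2m}e^{-(R'-1)^m/A}\le Ae^{-R^m/A}.$$

*Small cells.* The variable $\hat F_u=F_u\mathbf 1_{R(u)\le R}$ lies in $[0,Z_u(R)]$ and depends only on the patches in $B(u,5Rh)$. By Lemma D.2, each of the two laws on this cap is within $\tilde O(h)$ of a Poisson law. Their intensities are $Pq'(u)$ and $Pq''(u)$, where $q',q''$ are the two patch densities. The likelihood ratio of the second Poisson law to the first has second moment
$$\exp\Big(P\,|B(u,5Rh)|\,\frac{(q''(u)-q'(u))^2}{q'(u)}\Big)\le e^{AR^m}.$$
By Cauchy–Schwarz and $\hat F_u^2\le Z_u(R)\hat F_u$,
$$\mathbf E''\hat F_u\le\tilde O(h)Z_u(R)+e^{AR^m}\sqrt{Z_u(R)\big(\mathbf E'F_u+\tilde O(h)Z_u(R)\big)}.$$
Integrate over $u$, apply Cauchy–Schwarz again, and use (D.14). With $\delta'=\delta+\sqrt h$, we get
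$$\mathbf E''S\le Ae^{-R^m/A}+e^{AR^m}\sqrt{\delta'}.$$
Choose the largest integer $R\ge1$ with $4AR^m\le\log(1/\delta')$, or $R=1$ if there is none. Then $R\le L$, and the right side is at most a constant times a positive power of $\delta'$. Since $h=P^{-1/m}$, the lemma follows. □

*Proof of Theorem 3.* By (4), some component of the normal mixture has $\mathbf E'S\le\epsilon+\tilde O(h)$. Lemma D.5 gives $\mathbf ES\le A(\epsilon+1/P)^c$ under the test law. By (D.1) and (D.3), $\mathbf EQ(\mu)=O(P)$ and
$$\mathbf E|Q(\mu)-Q(\mu^*)|\le AP\sqrt{\mathbf ES}.$$
Combining this with Lemma D.4 and (D.1) proves (5). □

*Proof of Corollary 3.1.* Either error requires a deviation of at least $\gamma/(2\alpha)$ in (5). Apply Markov's inequality. □

*Proof of Corollary 3.2.* Let $\lambda=\ell/P$ and $\epsilon'=\|\alpha\mu/P-p\|_{BL}$. We may assume $\lambda\le1$ and, by Proposition 3.1, $\epsilon'\le1$, since the left side is at most $2$. Put $\psi(u)=\langle u,x(u)\rangle_+^2$. Then $\langle\phi^{(i)},x_i\rangle=\int_{V_i}\psi\,d\mu$, so
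$$\sum_i\Big|1-\int_{V_i}\psi\,d\mu\Big|\le P\sqrt\lambda.$$
Since $\mu(\mathbb S)/P\le(1+\epsilon')/\alpha$, both $1-1/\alpha$ and $\Theta=P^{-1}\int(1-\psi)\,d\mu$ are at most $\sqrt\lambda+\epsilon'$. Also $\|u-x(u)\|^2\le4(1-\psi(u))$. For $f$ as in the definition of $\|\cdot\|_{BL}$,
$$\frac1P\Big|\sum_if(x_i)-\int f\,d\mu\Big|\le\sqrt\lambda+\frac1P\int\big|\psi(u)f(x(u))-f(u)\big|\,d\mu\le\sqrt\lambda+\Theta+2\sqrt{(1+\epsilon')\Theta}.$$
Finally, $\|\mu/P-p\|_{BL}\le\epsilon'+1-1/\alpha$. The total is at most $3\sqrt\lambda+2\lambda^{1/4}+A\sqrt{\epsilon'}$, and Proposition 3.1 bounds $\epsilon'$. □

### D.6 Proof of Theorem 4 and its corollary

Work on the event of Section D.4, and fix $t$ and the test labels. Except with probability $e^{-cC}$, all test noise vectors have norm at most $2d^{-3/2}$, and $|\langle w_j,x\rangle|\le1/C$ for all kernels and all non-semantic patches $x$. The exceptional event contributes $o(1/C)$ to the expectations below, since $\|\phi(z)\|\le\|W\|_{op}^2\|z\|$.

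Define an *ideal code* as follows. Each kernel $j\in J_k$ puts the activation $a_j$ on its best copy of $v_k$, if there is one. All other activations are zero.

By (D.12) and Step 1 of Section D.4, each kernel has inner product at most $C^{-2/3}$ with every patch that is not a copy of its own feature. If it selects such a patch although its own feature is present, then $a_j\le2C^{-2/3}$. The true and ideal codes therefore differ by $O(C^{-2/3})$ per kernel. Their decoded images differ in norm by
$$O\big(\|W\|_{op}\sqrt C\,C^{-2/3}\big)=O(\sqrt P\,C^{-1/6}).$$

Let $b_i$ be the ideal code of a patch $i$ with label $k\ge1$. It decodes to $\|b_i\|^2v_k+G_k^\top b_i$. The second terms have total squared norm $O(\beta^2\sum_kM_k^t)=O(PC^{-1/2})$, because $\sum_kM_k^*\le\sum_k\mathbf E_{nor}P_k=P$. By symmetry among the copies, Lemma E.2 and Theorem 2,
$$\mathbf E\|b_i\|^2=\frac{M_k^t}{P_k},\qquad \operatorname{Var}\|b_i\|^2\le\sum_{j,j'\in J_k}a_j^2a_{j'}^2\,|\cos(w_j,w_{j'})|=\tilde O(P^3C^{-1/4}).$$
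Moreover, $|M_k^t-M_k^*|\le2PC^{-1/5}$.

Let $r$ be the array with entry $(1-M_k^*/P_k)v_k$ at patches with label $k\ge1$, and entry $x_i$ at non-semantic patches. The preceding bounds give
$$\mathbf E\|z-\phi(z)-r\|^2=\tilde O(P^4C^{-1/4})\le C^{-1/5}.$$
The number $\|r\|^2$ is exactly the statistic in (6), and it is at most $P+P^2$. Therefore
$$\mathbf E\big|\ell-\|r\|^2\big|=O(PC^{-1/10})\le C^{-1/12}.\qquad\square$$

*Proof of Corollary 3.3.* In part 1, the statistic vanishes on normal images. For any other counts, either $P_0\ge1$ or some $P_k\ge M_k^*+1$. The statistic is then at least $1/P$. Markov's inequality bounds both error probabilities by $2PC^{-1/12}=o(1)$.

In part 2, expanding $1/P_k$ around $P\pi_k$ gives $M_k^*=P\pi_k+O(1)$. Under the test law, $P_k/(P\pi_k)\to1$ in probability, and $(P_k-P\pi_k)/\sqrt P$ is bounded in probability. By (6), $\ell$ differs from Pearson's statistic $\sum_k(P_k-P\pi_k)^2/(P\pi_k)$ by a term that tends to zero in probability. The multinomial central limit theorem gives the stated law. □

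## E Technical Lemmas

**Lemma E.1** (Arratia et al., 1989, Theorem 2). *Let $(X_a)$ be finitely many Bernoulli variables. Suppose that each index $a$ has a neighborhood $\mathcal N_a\ni a$ such that $X_a$ is independent of $(X_b)_{b\notin\mathcal N_a}$. Put*
$$b_1=\sum_a\sum_{b\in\mathcal N_a}\mathbf EX_a\,\mathbf EX_b,\qquad b_2=\sum_a\sum_{b\in\mathcal N_a\setminus\{a\}}\mathbf E[X_aX_b].$$
*Then $(X_a)$ is within total variation $4(b_1+b_2)$ of a vector of independent Poisson variables with the same means.*

**Lemma E.2.** *Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors, and let $w,w'\ne0$. Let $I$ and $I'$ maximize $\langle w,\xi_i\rangle$ and $\langle w',\xi_i\rangle$, respectively. Then each $i$ satisfies*
$$\big|\mathbf P[I=I'=i]-n^{-2}\big|\le|\cos(w,w')|/n.$$

*Proof.* After normalization, the two vectors of inner products are standard Gaussian with cross-covariance $\varrho$ times the identity, where $\varrho=\cos(w,w')$. In the Hermite expansion, the covariance of $\mathbf 1[I=i]$ and $\mathbf 1[I'=i]$ weights the terms of degree $l\ge1$ by $\varrho^l$. Its absolute value is thus at most $|\varrho|\operatorname{Var}\mathbf 1[I=i]\le|\varrho|/n$. This is the usual proof of Gebelein's inequality. □

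**Lemma E.3.** *Let $0\le\eta\le1/10$, let $b>0$ with $b^2\in[0.9,1.1]$, and put $f(y)=y(1+4\eta(b^2-y^2))$. For $0<y\le\sqrt{1.1}$,*
$$0<f'(y)\le f(y)/y,\qquad b-f(y)=(b-y)\big(1-4\eta y(b+y)\big).$$

*Proof.* We have $f'(y)=1+4\eta(b^2-3y^2)\ge0.04$ and $f(y)/y-f'(y)=8\eta y^2$. The identity follows by factoring $b^2-y^2$. □
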